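# On the price of exact truthfulness when the learner can afford a second opinion: Tight regret bounds for panels of selfish experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit version of prediction with selfish experts, a learner hires one of $K$ forecasters per round, and the hired forecaster reports so as to maximize its chance of being hired next. Exact truthfulness (incentive compatibility, IC) is known to be compatible with the optimal $\sqrt T$ regret in that setting. We ask what happens when the learner fills a panel of $m\ge2$ seats and averages the reports. With honest experts and squared loss, two seats bring the regret down to $O(K\ln T)$. We show that exact truthfulness forfeits much of this gain. Call an algorithm *neutral* if reputations do not drift when everyone reports $1/2$ on a fair coin. Among neutral IC algorithms, the minimax pseudo-regret against an adaptive adversary is $\Theta(\min\{\sqrt{KT},KT^{1/3}\})$ with two seats. With $m$ seats and $T\ge K^3$, it is $\Theta(K(T/m^2)^{1/3}+K\ln T)$. If the horizon is unknown, no fixed panel size improves on order $\sqrt T$. The lower bounds use an informative forecaster whom every proper scoring rule ties with an ignorant one. The upper bounds are attained by a strictly IC, individually rational weighted-score update.

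## 1 Introduction

In prediction with expert advice, a learner forecasts $T$ events with the help of $K$ experts and is judged against the best of them. Roughgarden and Schrijvers (2017) and Freeman et al. (2020) made the experts strategic. In the model of Freeman et al., an expert holds a private belief about a binary outcome. It reports whatever maximizes its expected *reputation*, which is its probability of being selected in the next round. An algorithm is *incentive-compatible* (IC) if reporting the belief is always optimal.

Under bandit feedback, only the selected expert reports. Mortazavi, Lin and Mehta (2024) proved that WSU-UX, the algorithm of Freeman et al. for this setting, has regret $\Omega(T^{2/3})$ under every valid tuning. They asked whether truthfulness makes the bandit problem harder. Zimmert and Marinov (2024) showed that it does not, by giving IC algorithms with regret of order $\sqrt T$.

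Mortazavi et al. motivate bandit feedback with an agency that can pay one forecaster per event. Suppose that the agency can pay two, and publishes their average (Protocol 1). With honest experts, this changes the problem completely. The squared loss of an average is below the average squared loss, and the difference pays for the variance of the loss estimates (Saad and Blanchard, 2023).

> **Protocol 1: Prediction with a panel of $m$ selfish experts.** For $t=1,\dots,T$:
> 1. The learner announces a distribution over panels in $[K]^m$ and draws a panel. An expert may hold several seats. Let $w_{t,i}$ be the fraction of seats held by $i$. Its expectation $\pi_{t,i}$ under the announced distribution is the *reputation* of $i$.
> 2. Each seated expert $i$ forms a belief $b_{t,i}\in[0,1]$ and makes one report $r_{t,i}\in[0,1]$, aiming to maximize the expectation of $\pi_{t+1,i}$.
> 3. The learner forecasts $\hat r_t=\sum_i w_{t,i}r_{t,i}$, sees $y_t\in\{0,1\}$, and loses $\ell(\hat r_t,y_t)=(\hat r_t-y_t)^2$.

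**Main question.** How much of the value of a second opinion survives exact truthfulness?

**Contribution.** We answer this question up to absolute constants for neutral algorithms (Definition 3), a class that contains every individually rational algorithm. For $m\ge2$ and $T\ge K^3$, the rates are as follows.

| Neutral algorithms | Regret |
|---|---|
| Honest experts, horizon known or unknown | $O(K\ln T)$ |
| IC, horizon known | $\Theta\big(K(T/m^2)^{1/3}+K\ln T\big)$ |
| IC, horizon unknown, as $T\to\infty$ | $\Theta\big(K\sqrt{T/m}\big)$ |

Thus truthfulness, which is free with one seat, has a polynomial price with two. To match the regret that honest experts allow with two seats, a truthful learner needs about $\sqrt T/(\ln T)^{3/2}$ seats. The lower bounds cover randomized, history-dependent algorithms with arbitrarily correlated seats. To our knowledge, this is the first polynomial separation between myopic selfish experts and honest experts that holds for a whole class of algorithms.

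Section 2.3 explains why some condition like neutrality is necessary. Section 3.4 describes the limited adaptivity that our adversary uses.

## 2 Model and preliminaries

### 2.1 Problem setting

Let $\mathcal F_{t-1}$ be the learner's history before the panel of round $t$ is drawn, including its random bits so far. The adversary chooses $(b_t,y_t)$, possibly at random. It may react to the past, but it does not see the current panel. We write $\ell_{t,i}=\ell(r_{t,i},y_t)$.

**Definition 1.** The worst-case *belief regret* of an algorithm is the pseudo-regret
$$\mathcal R_T=\sup_{\text{adversaries}}\ \max_{i\in[K]}\ \mathbb E\sum_{t=1}^T\big(\ell(\hat r_t,y_t)-\ell(b_{t,i},y_t)\big).$$

**Definition 2.** An algorithm is *IC* if the following holds for every history, realized panel, seated expert $i$, reports of the others, and $b\in[0,1]$. The report $r_{t,i}=b$ maximizes $\mathbb E_{y_t\sim\mathrm{Bern}(b)}[\pi_{t+1,i}]$. It is *strictly IC* if the maximizer is unique.

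As usual, experts facing an IC algorithm are assumed to report their beliefs. For $m=1$, Protocol 1 is the bandit protocol of Freeman et al.

### 2.2 Motivation for panel setting

Each seat is a contract of fixed value. A forecaster researches the event only if it holds a contract, and its weight in the published forecast is its share of the contracts. Reputation is therefore both expected pay and expected influence, as it is with one seat. The parameter $m$ says how finely the agency can divide its budget.

### 2.3 Preliminaries

A scoring rule $S:[0,1]\times\{0,1\}\to\mathbb R$ is *proper* if $r=b$ maximizes $\mathbb E_{y\sim\mathrm{Bern}(b)}S(r,y)$ for every $b$. So IC says that a seated expert's next reputation is a proper scoring rule.

By itself, this condition can be met vacuously. Run two copies of any algorithm, one on odd rounds and one on even rounds. Then $\pi_{t+1}$ does not depend on the reports of round $t$, so Definition 2 holds, and the regret bound at most doubles. Such a scheme hides the consequences of a report for one round, and it moves reputations in rounds where nothing was learned. The following condition excludes this.

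**Definition 3.** An algorithm is *neutral* if $\mathbb E[\pi_{t+1}\mid\mathcal F_{t-1}]=\pi_t$ whenever all seated experts report $1/2$ and $y_t\sim\mathrm{Bern}(1/2)$. It is *individually rational* if, for every report vector $r_t\in[0,1]^K$ and every $i$, we have $\mathbb E[\pi_{t+1,i}\mid\mathcal F_{t-1}]\ge\pi_{t,i}$ when $y_t\sim\mathrm{Bern}(r_{t,i})$. Both expectations include the draw of the panel.

#### 2.3.1 Connection to wagering mechanisms

Individual rationality is one of the basic axioms for wagering mechanisms (Lambert et al., 2008). It implies neutrality, because reputations sum to one. The weighted-score mechanism with wagers $h_j>0$ and $H=\sum_kh_k$ gives expert $j$ the net payment
$$h_j\Big(\sum_k\frac{h_k}{H}\ell_{t,k}-\ell_{t,j}\Big).\tag{1}$$
This is individually rational because the squared loss is proper. The expected change in reputation under WSU-UX has the form (1), with wagers proportional to its internal weights.

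### 2.4 Existing bandit results

Zimmert and Marinov (2024) give three IC algorithms for $m=1$. LB-Prod has expected update (1) with $h_j\propto\pi_{t,j}^2$, so it is neutral, and its regret is $O(\sqrt{KT\ln T})$. Their other two algorithms bias the losses and are not neutral. One of them, TS-Prod, uses $h_j\propto\pi_{t,j}^{3/2}$ and has regret $O(\sqrt{KT}+K\ln T)$. Sadeghi and Fazel (2023) select several strategic experts per round, under full information and with different objectives. Komiyama et al. (2025) treat non-myopic experts and note that one extra report per round mitigates their $T^{2/3}$ bandit bound.

For honest experts, Saad and Blanchard (2023) obtain horizon-independent regret from two reports per round. Their learner may observe an expert without giving it any weight, which Protocol 1 does not allow. Combining their midpoint idea with log-barrier mirror descent (see Wei and Luo, 2018) gives the benchmark that we need. The proof is in Appendix C.

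**Proposition 4.** *With honest experts and $m\ge2$, there is a neutral algorithm that does not use the horizon and has $\mathcal R_T\le16K\ln(T/K)+K$ for all $T\ge K$.*

## 3 Regret bounds for truthful panels

### 3.1 Potential analysis view

Suppose that the seats are filled independently from $\pi_t$, and let $V_t$ be the variance of the reports under $\pi_t$. Write $\mathbb E_t$ for expectation over the panel alone. Then
$$\mathbb E_t\,\ell(\hat r_t,y_t)=\langle\pi_t,\ell_t\rangle-\Big(1-\frac1m\Big)V_t.\tag{2}$$

The rest of this subsection is intuition. If one expert of small reputation $x$ deviates from the others by $\delta$, the bonus in (2) is about $x\delta^2$. The second-order error of mirror descent is an average under $\pi_t$, so the bonus pays for it.

Mortazavi et al. observed that the second-order error of a linear update is instead attached to the comparator. With wager $h(x)$ and $x<1/m$, this error is about $h(x)\delta^2/(mx^2)$. The bonus covers it only if $h(x)\lesssim mx^3$. Under such small wagers, it costs about $1/(mx)$ to drive a bad expert down to reputation $x$. Larger wagers become affordable below $x=(mT)^{-1/3}$, because the game ends before their errors accumulate. Paying $1/(mx)$ at this level for each of $K$ experts gives $K(T/m^2)^{1/3}$.

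### 3.2 Main results

Throughout, $m\ge2$ and $T\ge K\ge2$, and $c,C>0$ denote absolute constants. Let
$$B=\min\Big\{\sqrt{KT/m},\ K(T/m^2)^{1/3}\Big\}.$$

**Theorem 5.** *Every neutral IC algorithm has $\mathcal R_T\ge c\big(B+K\ln(1+\sqrt T/K)\big)$.*

**Theorem 6.** *The algorithm WSU-P of Section 5 is strictly IC and individually rational. Given $T$, it has $\mathcal R_T\le C\big(B+K\ln(eT/K)\big)$.*

**Corollary 7.** *The minimax regret of neutral IC algorithms is $\Theta(\min\{\sqrt{KT},KT^{1/3}\})$ for $m=2$. It is $\Theta(K(T/m^2)^{1/3}+K\ln T)$ for every $m\ge2$ when $T\ge K^3$.*

*Proof.* If $m=2$, then $B\ge K(T/4K)^{1/3}$, while $\ln(eT/K)\le3(T/K)^{1/3}$. If $T\ge K^3$, then $B$ equals its second term and $\sqrt T/K\ge T^{1/6}$. ∎

**Theorem 8.** *Fix $K$ and $m$. Every neutral IC algorithm that does not use the horizon has $\limsup_T\mathcal R_T/\sqrt T\ge cK/\sqrt m$. The horizon-free version of WSU-P has $\limsup_T\mathcal R_T/\sqrt T\le CK/\sqrt m$.*

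Theorems 6 and 8 are proved in Appendices A and B.

### 3.3 High-level proof of the lower bound

Fix a neutral IC algorithm. Label the experts so that expert 1 has the smallest expected initial reputation. Like Mortazavi et al., we first bury an expert and then make it the better one. The difference is that its advantage will be small and hard to detect.

**Definition 9.** Fix an expert $i\ne1$, integers $s,n\ge0$ with $s+n\le T$, a threshold $x>0$, and a law $P$ on $[0,1]\times\{0,1\}$.

- **Phase 1** lasts $s$ rounds. Here $y_t=1$, expert 1 believes $1/2$, and all others believe $0$.
- **Phase 2** lasts at most $n$ rounds. Here $(b_{t,i},y_t)$ is drawn afresh from $P$, and all others believe $1/2$. The phase is abandoned at the start of any round with $\pi_{t,i}>x$.
- **Phase 3** fills the remaining rounds. Here $y_t=1$ and everyone believes $1/2$, so no regret accrues.

Let $\varepsilon_{s,i}=\mathbb E[\pi_{s+1,i}]$ after $s$ rounds of Phase 1. Let $P_0$ be the law of $(b,y)$ given by
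$$b\sim\mathrm{Uniform}[1/2,1],\qquad y\mid b\sim\mathrm{Bern}(2b-1).$$
We use three claims, which are proved in Section 4.

**Claim 1 (Bad experts must be buried).** $\mathcal R_T\ge\frac12\sum_{s=0}^{T-1}\sum_{i\ne1}\varepsilon_{s,i}\ge\frac14$.

**Claim 2 (No recovery under $P_0$).** *If $P=P_0$ and $\varepsilon_{s,i}\le x/4$, then Phase 2 lasts all $n$ rounds with probability at least $3/4$.*

**Claim 3 (A better expert looks similar).** *For each $\Delta\in(0,1/60]$ there is a law $P_\Delta$ under which $y$ is a fair coin, $\mathbb E\,\ell(b,y)=\frac14-\Delta$, and $\mathrm{KL}(P_0\|P_\Delta)\le200\Delta^2$.*

Together they show that the learner cannot bury an expert too quickly. For $x>0$, define
$$p=p(x)=\min\{1,mx\},\qquad\Phi_T(x)=\min\Big\{T,\ \sqrt{T/p},\ \frac1{px}\Big\},\qquad c_0=10^{-6}.$$

**Lemma 10 (Cost of recovery).** *If $i\ne1$, $s\le T/2$ and $\varepsilon_{s,i}\le x/4$, then $\mathcal R_T+s\ge c_0\Phi_T(x)$.*

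*Proof.* If $x>1/60$, then $\Phi_T(x)\le3600$, and Claim 1 suffices. Otherwise set
$$n=\Big\lfloor\min\Big\{\frac T2,\frac1{1600\,px^2}\Big\}\Big\rfloor\ge1,\qquad\Delta=\min\Big\{\frac1{60},\frac1{40\sqrt{np}}\Big\}\ge x.$$

We compare $P=P_0$ with $P=P_\Delta$ by the usual change of measure (Auer et al., 2002). In each round of Phase 2, expert $i$ is seated with conditional probability at most $\min\{1,m\pi_{t,i}\}\le p$. If it is not seated, the learner sees reports of $1/2$ and a fair coin under both laws. By the chain rule, the KL divergence between the two laws of the learner's history is at most $200np\Delta^2\le1/8$. By Pinsker's inequality and Claim 2, Phase 2 lasts all $n$ rounds with probability at least $1/2$ under $P_\Delta$.

Consider a round of Phase 2 under $P_\Delta$, and write $w=w_{t,i}$ and $b=b_{t,i}$. Then
$$\ell(\hat r_t,y_t)=\frac{1-w}4+w\,\ell(b,y_t)-w(1-w)\Big(b-\frac12\Big)^2.$$
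Given the past, $w$ is independent of $(b,y_t)$ and has mean at most $x$. So the learner's conditional expected loss is at least $\frac14-x(\Delta+\frac14)\ge\frac14-\frac\Delta2$. Its conditional expected regret to $i$ is therefore at least $\Delta/2$.

Phase 2 has expected length at least $n/2$, and Phase 1 contributes at least $-s$. Hence
$$\mathcal R_T+s\ge\frac{n\Delta}4\ge\frac1{240}\min\big\{n,\sqrt{n/p}\big\}.$$
Finally, $n\ge\frac1{3200}\min\{T,1/(px^2)\}$. So the right side is at least $\Phi_T(x)/768000$. ∎

#### 3.3.1 Proof of Theorem 5

Fix $i\ne1$ and $x>0$. Every integer $s$ with $0\le s<c_0\Phi_T(x)-\mathcal R_T$ satisfies $s\le T/2$, so Lemma 10 gives $\varepsilon_{s,i}>x/4$. Therefore
$$\sum_{s=0}^{T-1}\varepsilon_{s,i}=\frac14\int_0^\infty\#\{s<T:\varepsilon_{s,i}>x/4\}\,dx\ \ge\ \frac14\Big(c_0\int_0^{1/K}\Phi_T(x)\,dx-\frac{\mathcal R_T}K\Big).$$
Summing over $i\ne1$, applying Claim 1 and rearranging gives
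$$\mathcal R_T\ge\frac{c_0}{18}\,K\int_0^{1/K}\Phi_T(x)\,dx.\tag{3}$$

We bound the integral in two ways. First, let $x_0=\min\{1/K,(mT)^{-1/3}\}$. Since $mTx_0^3\le1\le mTx_0$ and $p(x_0)\le mx_0$, we have $\Phi_T(x_0)\ge\sqrt{T/(mx_0)}$. As $\Phi_T$ is nonincreasing,
$$K\int_0^{1/K}\Phi_T\ \ge\ K\sqrt{Tx_0/m}=B.$$
Second, $p\le1$ gives $\Phi_T(x)\ge1/(x+T^{-1/2})$, so
$$K\int_0^{1/K}\Phi_T\ \ge\ K\ln(1+\sqrt T/K).$$
Averaging the two bounds in (3) proves the theorem. ∎

### 3.4 Subtlety of showing the claims

Claim 2 is the only step that uses IC and neutrality. The learner may choose any proper scoring rule, and may change it with the history and with the other reports. The single law $P_0$ must defeat all of these choices. An uninformative expert would not serve, because its loss would exceed that of the others by a constant. We need an expert who disagrees with the others and ties with them, yet cannot be rewarded for disagreeing.

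The adversary is adaptive only in deciding when to abandon Phase 2. This stops the learner from collecting the bonus in (2) on the runs where expert $i$ recovers. Consequently, Theorem 5 also holds for oblivious sequences if regret is measured by the expected maximum over $t\le T$ of the regret up to round $t$. To see this, never abandon Phase 2, and evaluate the regret at the time it would have been abandoned. We do not know whether the $T^{1/3}$ bound holds for expected *terminal* regret against oblivious sequences.

## 4 Showing the claims

*Proof of Claim 1.* Run Phase 1 for all $T$ rounds. Expert 1 loses $1/4$ per round. The learner loses $(1-w_{t,1}/2)^2\ge\frac14+\frac12(1-w_{t,1})$. Taking expectations gives the first inequality. The second follows from $\varepsilon_{0,1}\le1/K\le1/2$. ∎

Claim 2 rests on the following lemma. Its proof combines Savage's (1971) representation of proper scoring rules with Myerson's (1981) integration by parts. The outcome probability $2b-1$ is the virtual value of the belief $b$.

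**Lemma 11.** *For every bounded proper scoring rule $S$,*
$$\mathbb E_{(b,y)\sim P_0}S(b,y)=\tfrac12S(\tfrac12,0)+\tfrac12S(\tfrac12,1).$$

*Proof.* Let $G(b)=bS(b,1)+(1-b)S(b,0)$. By properness, $G$ is a maximum of affine functions with bounded slopes. So it is convex and Lipschitz, and $G'(b)=S(b,1)-S(b,0)$ almost everywhere. Since $2b-1=b-(1-b)$, for almost every $b$ we have
$$\mathbb E[S(b,y)\mid b]=G(b)-(1-b)G'(b)=-\frac{d}{db}\big[(1-b)G(b)\big].$$
Integrating against the density $2$ on $[1/2,1]$ gives $G(1/2)$. ∎

*Proof of Claim 2.* Consider a round of Phase 2, and condition on the history and the panel.

If $i$ is seated, let $S(r,y)$ be its expected next reputation when it reports $r$, the others report $1/2$, and the outcome is $y$. By IC, $S$ is proper. By Lemma 11, the mean of $\pi_{t+1,i}$ is what it would be if $i$ also reported $1/2$ and $y_t$ were a fair coin. If $i$ is not seated, the same conclusion holds because $y_t$ is a fair coin under $P_0$.

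Averaging over the panel and using neutrality gives $\mathbb E[\pi_{t+1,i}\mid\mathcal F_{t-1}]=\pi_{t,i}$. So $\pi_{t,i}$, stopped when Phase 2 is abandoned, is a nonnegative martingale with mean at most $x/4$. It exceeds $x$ with probability at most $1/4$. ∎

*Proof of Claim 3.* Let $q=2b-1$ if $y=1$, and $q=2-2b$ if $y=0$. Under $P_0$, the outcome $y$ is a fair coin, and $q$ is independent of $y$ with density $2q$ on $[0,1]$. Define $P_\Delta$ by changing the density of $q$ to
$$(1-\lambda)\,2q+\lambda\,3q^2,\qquad\lambda=80\Delta/3\le1/2.$$

The loss $\ell(b,y)$ is $(1-q)^2/4$ if $y=1$ and $(2-q)^2/4$ if $y=0$. Its average over $y$ is $(5-6q+2q^2)/8$. This has mean $1/4$ under the density $2q$ and mean $17/80$ under $3q^2$. So its mean under $P_\Delta$ is $\frac14-\frac{3\lambda}{80}=\frac14-\Delta$.

The likelihood ratio is $\Lambda=1+\lambda(3q/2-1)\ge1/2$. Hence
$$\mathrm{KL}(P_0\|P_\Delta)\le\mathbb E_{P_0}\frac{(\Lambda-1)^2}{\Lambda}\le2\lambda^2\,\mathbb E_{P_0}\Big(\frac{3q}2-1\Big)^2=\frac{\lambda^2}4\le200\Delta^2.\qquad∎$$

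## 5 A matching algorithm

For $\tau\in\{1,2,\dots\}\cup\{\infty\}$ and $x>0$, define
$$\psi_\tau(x)=\min\Big\{\frac1{mx^3},\ \frac{\sqrt{\tau/m}}{x^{3/2}}\Big\},\qquad\varphi_\tau(x)=\frac1{x^2}+\psi_\tau(x),\qquad\eta=\frac1{1536}.$$
The second branch of $\psi_\tau$ is active below $\theta_\tau=(m\tau)^{-1/3}$, where $\theta_\infty=0$. We will use the following facts:
$$x\varphi_\tau(x)\text{ is nonincreasing},\qquad x^3\varphi_\tau(x)\text{ is nondecreasing},\qquad\varphi_\tau(x)\ge x^{-2}.\tag{4}$$

> **Algorithm 2: Weighted-Score Update for Panels (WSU-P).** Start from the uniform $\pi_1$. In round $t$, write $\pi=\pi_t$ and $\ell_j=\ell_{t,j}$.
> 1. Set $\rho=t/(t+1)$ and $\tau=T-t+1$. The horizon-free version sets $\tau=\infty$.
> 2. Fill the $m$ seats independently from $\pi$.
> 3. Set $h_j=\eta/\varphi_\tau(\pi_j)$, $H=\sum_jh_j$ and $a_j=h_j/(H\pi_j)$.
> 4. For each ordered pair of distinct seats, held by $I$ and $J$, let
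> $$Z_j(I,J)=(\rho\ell_J-\ell_I)\Big(\frac{\mathbb 1[I=j]}{\pi_j}-a_I\Big).$$
> Let $\bar Z_j$ be the average over all $m(m-1)$ pairs.
> 5. Set $\pi_{t+1,j}=\pi_j+h_j\bar Z_j$.

Using one seat as a baseline for another follows Saad and Blanchard (2023). Nonproportional wagers follow Zimmert and Marinov (2024). The wagers of low-reputation experts *grow* as the deadline approaches, which produces a negative term in the analysis. Increasing learning rates serve a similar purpose in Agarwal et al. (2017).

**Lemma 12.** *WSU-P is well defined, strictly IC and individually rational. Moreover,*
$$|\pi_{t+1,j}-\pi_j|\le\eta\pi_j,\qquad\mathbb E_t\bar Z_j=\sum_k\frac{h_k}H\ell_k-\ell_j.\tag{5}$$

*Proof.* Let $*$ denote an expert of largest reputation. By (4), $h_k/\pi_k\le h_*/\pi_*$ for every $k$. Since $H\ge h_*$, this gives
$$a_k\le1/\pi_*.\tag{6}$$
Hence $|Z_j|\le1/\pi_j$. Together with $h_j\le\eta\pi_j^2$, this proves the first part of (5). Also $\sum_jh_jZ_j=0$, so $\pi_{t+1}$ is a probability vector with positive entries.

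The quantity $Z_i(I,J)$ is linear in the losses, with coefficients that depend on neither the reports nor the outcome. The coefficient of $\ell_i$ is:

- $-(1/\pi_i-a_i)$ if $I=i\ne J$;
- $-\rho a_I$ if $J=i\ne I$;
- $-(1-\rho)(1/\pi_i-a_i)$ if $I=J=i$;
- zero otherwise.

The first three are negative, because $a_i\pi_i=h_i/H<1$. The squared loss is strictly proper, so the algorithm is strictly IC.

Let $\mu_k=\rho\langle\pi,\ell\rangle-\ell_k$. Then $\mathbb E_tZ_j=\mu_j-\sum_k(h_k/H)\mu_k$, which is the second part of (5). The expected update is therefore (1), which is individually rational. ∎

## References

- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- R. Freeman, D. Pennock, C. Podimata and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
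- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- J. Komiyama, N. Mehta and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
- N. Lambert et al. Self-financed wagering mechanisms for forecasting. *EC*, 2008.
- A. Mortazavi, J. Lin and N. Mehta. On the price of exact truthfulness in incentive-compatible online learning with bandit feedback: A regret lower bound for WSU-UX. arXiv:2404.05155, 2024.
- R. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.
- T. Roughgarden and O. Schrijvers. Online prediction with selfish experts. *NeurIPS*, 2017.
- E. M. Saad and G. Blanchard. Constant regret for sequence prediction with limited advice. *ALT*, 2023.
- O. Sadeghi and M. Fazel. No-regret online prediction with strategic experts. arXiv:2305.15331, 2023.
- L. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.
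- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- J. Zimmert and T. Marinov. Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.

## A Regret analysis of WSU-P

We keep the notation of Algorithm 2. Define
$$d_\tau(x)=\int_x^\infty\big(\psi_{\tau+1}(z)-\psi_\tau(z)\big)\,dz,\qquad d_\infty=0.$$
This function is nonnegative and nonincreasing. Also define
$$A_k=\sum_l\pi_l(\rho\ell_l-\ell_k)^2\in[\mu_k^2,1],\qquad W=\sum_k\pi_kA_k.$$
The loss is 2-Lipschitz in the report, so $\mathrm{Var}_\pi(\ell)\le4V_t$. Thus
$$W=(1+\rho^2)\mathrm{Var}_\pi(\ell)+(1-\rho)^2\langle\pi,\ell\rangle^2\le8V_t+(t+1)^{-2}.\tag{7}$$

### A.1 Second moment bound

**Lemma 13.** *For every $j$, we have $\ (h_j/\pi_j)\,\mathbb E_t\bar Z_j^2\le\eta\big(48W+18\,d_\tau(\pi_j)\big)$.*

*Proof.* As in Hoeffding (1963), $\bar Z_j$ is an average, over orderings of the seats, of means of $\lfloor m/2\rfloor\ge m/3$ independent copies of $Z_j$. By convexity,
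$$\mathbb E_t\bar Z_j^2\le(\mathbb E_tZ_j)^2+\frac3m\mathbb E_tZ_j^2.$$
Let $\bar A=\sum_k\pi_ka_kA_k$, and recall that the weights $\pi_ka_k=h_k/H$ sum to one. By Jensen's inequality and (6),
$$(\mathbb E_tZ_j)^2\le2A_j+2\bar A,\qquad\mathbb E_tZ_j^2\le\frac{A_j}{\pi_j}+\sum_k\pi_ka_k^2A_k\le\frac{A_j}{\pi_j}+\frac{\bar A}{\pi_*}.$$
Moreover, $A_j\le\min\{1,W/\pi_j\}$, and (6) gives $\bar A\le\min\{1,W/\pi_*\}$. Using $h_j/\pi_j\le h_*/\pi_*$, we obtain
$$\frac{h_j}{\pi_j}\mathbb E_t\bar Z_j^2\le3g(\pi_j)+3g(\pi_*),\qquad g(x):=\eta\,\frac{x^{-1}+(mx^2)^{-1}}{x^{-2}+\psi_\tau(x)}\,\min\Big\{1,\frac Wx\Big\}.$$
A ratio of sums is at most the larger ratio of corresponding terms. So the fraction in $g$ is at most $\max\{x,(m\tau x)^{-1/2}\}$.

If $x\ge\theta_\tau/4$, this maximum is at most $8x$, and so $g(x)\le8\eta W$.

If $x<\theta_\tau/4$, then $3x<\theta_{\tau+1}$. Both $\psi_\tau$ and $\psi_{\tau+1}$ are then on their second branch throughout $[x,3x]$, which gives
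$$d_\tau(x)\ge\frac{\sqrt{\tau+1}-\sqrt\tau}{\sqrt m}\cdot\frac{2(1-3^{-1/2})}{\sqrt x}\ge\frac1{3\sqrt{m\tau x}}.$$
So $g(x)\le3\eta\,d_\tau(x)$.

In both cases $g(x)\le\eta(8W+3d_\tau(x))$. The lemma follows because $d_\tau(\pi_*)\le d_\tau(\pi_j)$. ∎

### A.2 One round

**Lemma 14.** *Let $u$ be a probability vector, and let $\Psi$ satisfy $\partial\Psi/\partial\pi_j=(\pi_j-u_j)\varphi_\tau(\pi_j)$ for all $j$. Then*
$$\eta\,\mathbb E_t\big[\ell(\hat r_t,y_t)-\langle u,\ell_t\rangle\big]\le\Psi(\pi_t)+\sum_ju_jd_\tau(\pi_{t,j})-\mathbb E_t\Psi(\pi_{t+1})+\frac\eta{(t+1)^2}.$$

*Proof.* Write $\varphi=\varphi_\tau$, $x=\pi_j$ and $x'=\pi_{t+1,j}$. By (4), $\varphi(z)$ lies between $\varphi(x)$ and $\varphi(x)(x/z)^3$. For $|z-x|\le\eta x$, this gives $|\varphi(z)-\varphi(x)|\le4\varphi(x)|z-x|/x$. Since $z\varphi(z)$ is nonincreasing,
$$\int_x^{x'}(z-u_j)\varphi(z)\,dz\le(x-u_j)\varphi(x)(x'-x)+\frac{2u_j\varphi(x)(x'-x)^2}x.$$
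The right side equals $\eta(\pi_j-u_j)\bar Z_j+2\eta u_j(h_j/\pi_j)\bar Z_j^2$. Sum over $j$, and apply (5), Lemma 13 and (7):
$$\mathbb E_t\Psi(\pi_{t+1})-\Psi(\pi_t)\le-\eta\langle\pi_t-u,\ell_t\rangle+768\eta^2V_t+\frac{96\eta^2}{(t+1)^2}+36\eta^2\sum_ju_jd_\tau(\pi_j).$$
We have $768\eta^2=\eta/2$, $96\eta^2\le\eta$ and $36\eta^2\le1$. By (2), $\langle\pi_t,\ell_t\rangle-V_t/2\ge\mathbb E_t\,\ell(\hat r_t,y_t)$. Rearranging proves the lemma. ∎

### A.3 Proof of Theorem 6

The incentive properties are in Lemma 12. For the regret, fix an expert $i$ and $\alpha\in(0,1]$. Let $u=(1-\alpha)e_i+\frac\alpha K\mathbf 1$, and define
$$D(u,\pi)=\sum_j\Big(\frac{u_j}{\pi_j}-1-\ln\frac{u_j}{\pi_j}\Big)\ge0.$$
Since $\pi_1$ is uniform,
$$\langle u,\ell_t\rangle\le\ell_{t,i}+\alpha,\qquad D(u,\pi_1)=-\sum_j\ln(Ku_j)\le K\ln(1/\alpha).\tag{8}$$

Take $\alpha=K/T$ and use the potential
$$\Psi_\tau(\pi)=D(u,\pi)+\sum_j\Big(\int_0^{\pi_j}z\psi_\tau(z)\,dz+u_j\int_{\pi_j}^\infty\psi_\tau(z)\,dz\Big).$$
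It is nonnegative and has the gradient required by Lemma 14. Because $\psi_{\tau+1}\ge\psi_\tau$, it also satisfies
$$\Psi_\tau(\pi)+\sum_ju_jd_\tau(\pi_j)\le\Psi_{\tau+1}(\pi).$$
As $\tau$ decreases by one in each round, Lemma 14 telescopes. The regret to $i$ is at most $\Psi_{T+1}(\pi_1)/\eta+K+1$, and by (8),
$$\Psi_{T+1}(\pi_1)\le K\ln\frac TK+\int_0^\infty\min\{Kz,1\}\,\psi_{T+1}(z)\,dz.$$

Bounding $\psi_{T+1}$ by its second branch shows that the integral is at most $4\sqrt{K(T+1)/m}$. Bounding $\min\{Kz,1\}$ by $Kz$ and splitting at $\theta_{T+1}$ shows that it is at most $3K((T+1)/m^2)^{1/3}$. So the integral is at most $6B$. ∎

## B Unknown horizon: proof of Theorem 8

**Lower bound.** We may assume that $\mathcal R_T=O(\sqrt T)$, since otherwise the limit superior is infinite. The numbers $\varepsilon_{s,i}$ now do not depend on the horizon. For large $s$, put
$$x_s=\sqrt{\frac{c_0}{2ms}},\qquad T_s=\Big\lceil\frac1{mx_s^3}\Big\rceil=\Theta(s^{3/2}).$$
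Then $c_0\Phi_{T_s}(x_s)\ge c_0/(mx_s^2)=2s$. For large $s$ we also have $s\le T_s/2$ and $\mathcal R_{T_s}=O(s^{3/4})<s$. Lemma 10 at horizon $T_s$ therefore forces $\varepsilon_{s,i}>x_s/4$ for every $i\ne1$. Claim 1 now gives
$$\mathcal R_T\ge(1-o(1))(K-1)\sqrt{\frac{c_0T}{32m}}.$$

**Upper bound.** For large $T$, take $u$ as in Appendix A.3 with $\alpha=K/\sqrt{mT}$. Apply Lemma 14 with
$$\Psi(\pi)=\sum_j\int_{u_j}^{\pi_j}(z-u_j)\varphi_\infty(z)\,dz\ge0.$$
Since $d_\infty=0$, the bound telescopes, and the regret is at most $\alpha T+\Psi(\pi_1)/\eta+1$. Direct integration gives
$$\Psi(\pi_1)=D(u,\pi_1)+\frac1m\sum_j\Big(\frac1{2u_j}-K+\frac{K^2u_j}2\Big)\le K\ln\frac1\alpha+\frac{K^2}{2m}\Big(\frac1\alpha+1\Big).$$
The regret is thus at most $CK\sqrt{T/m}+o(\sqrt T)$. ∎

## C Honest experts: proof of Proposition 4

Start from the uniform $\pi_1$ and fill the seats independently from $\pi_t$. Let $I$ and $J$ hold the first two seats. With $\kappa=1/16$, set
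$$\hat z=\frac{\ell_{t,I}-\ell_{t,J}}{\pi_{t,I}}\,e_I,\qquad\pi_{t+1}=\arg\min_\pi\big\{\kappa\langle\pi,\hat z\rangle+D(\pi,\pi_t)\big\},$$
where the minimum is over the simplex. If the reports agree, then $\hat z=0$ and $\pi_{t+1}=\pi_t$. So the algorithm is neutral.

For any positive probability vector $u$, first-order optimality gives
$$\kappa\langle\pi_t-u,\hat z\rangle=D(u,\pi_t)-D(u,\pi_{t+1})+\big[\kappa\langle\pi_t-\pi_{t+1},\hat z\rangle-D(\pi_{t+1},\pi_t)\big].$$
Let $v=\kappa(\ell_{t,I}-\ell_{t,J})$. Maximizing the bracket over each coordinate of $\pi_{t+1}$ separately bounds it by $v-\ln(1+v)\le v^2$. Moreover,
$$\mathbb E_tv^2=2\kappa^2\mathrm{Var}_{\pi_t}(\ell_t)\le\kappa V_t/2,\qquad\mathbb E_t\langle\pi_t-u,\hat z\rangle=\langle\pi_t-u,\ell_t\rangle.$$
By (2), it follows that
$$\kappa\,\mathbb E_t\big[\ell(\hat r_t,y_t)-\langle u,\ell_t\rangle\big]\le D(u,\pi_t)-\mathbb E_tD(u,\pi_{t+1}).$$
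Summing over $t$ and using (8) with $\alpha=K/T$ gives $\mathcal R_T\le16K\ln(T/K)+K$. ∎
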